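\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{asmp}{Assumption}
\newtheorem{fct}{Fact}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\LARGE\bf Strong Concavity and Threshold Counts\\ for Active State Tracking with Sensing Costs}
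\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In active state tracking, a controller decides at each time which noisy Gaussian measurement of a finite--state Markov chain is worth its cost. Zois and Mitra posed this problem as a nonlinear partially observable Markov decision process built on a Kalman--like estimator. They proved that the cost--to--go function is concave for two states and scalar measurements. Here it is shown to be strongly concave, with a sharp modulus, for any number of states, any measurement dimension and any positive definite covariances. The thresholds of the optimal strategy are then counted, which concavity alone cannot do. For two states and arbitrary Gaussian kernels, there are finitely many on every compact interval of interior beliefs. For any number of states, an explicit bound independent of the horizon holds along a family of curves through the belief space. It requires positive transition probabilities, distinct weighted sensing costs, and a signal that every control observes in noise independent of the state and of the rest of the measurement. Conversely, with two states and scalar measurements, $\alpha\geq3$ controls can force $2^{\alpha-1}$ thresholds, and three controls can force a number of thresholds linear in the horizon.
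\end{abstract}

\section{Introduction}

In body sensing, target tracking and spectrum sensing, a hidden state must be followed over time while each measurement consumes energy or bandwidth. The controller cannot move the state. It only chooses how to look at it, and it bases that choice on what it has seen so far.

Zois and Mitra \cite{ZM14} (journal version \cite{ZM17}) studied this problem for a finite--state Markov chain with controlled Gaussian measurements. They combined a sensing cost with the mean--squared error (MSE) of the Kalman--like estimator of \cite{ZLM}. The result is a partially observable Markov decision process (POMDP) whose current cost is nonlinear in the belief. Their main theorem \cite[Thm.~3]{ZM14} states that the cost--to--go function is concave when there are two states and the measurements are scalar. Concavity of the current cost in larger models was observed numerically and left unproved \cite[Rem.~2]{ZM14}.

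The present paper goes beyond \cite{ZM14} in four ways.
\begin{enumerate}
\item[i.] We remove both restrictions from the concavity theorem and strengthen its conclusion to strong concavity with a sharp modulus (Theorem~\ref{thm:concave}). The sufficient condition for passive sensing then extends to all models.
\item[ii.] In \cite{ZM14}, a threshold structure is inferred from concavity. However, concave functions can cross infinitely often. We prove that the thresholds cannot accumulate at an interior belief, for two states and Gaussian measurements of any dimension, and for a class of models with $n$ states (Theorem~\ref{thm:finite}).
\item[iii.] For $n$ states, we bound the number of thresholds along explicit curves of beliefs, uniformly in the horizon (Theorem~\ref{thm:upper}). This needs the conditions on transitions, costs and noise in Assumption~\ref{as:main}.
\item[iv.] We show that no bound can depend only on the chain and the number of controls, and that a power of the inverse signal--to--noise ratio (SNR) is needed in our bound (Theorem~\ref{thm:lower}).
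\end{enumerate}

It is well known that dynamic programming (DP) preserves concavity once the current cost is concave \cite{Araya}, \cite[Thm.~III.1]{K17}; see \cite{MN} for entropy costs. It is also classical that a Bayes risk is concave in the prior \cite{DeGroot}, and the minimum MSE is a special case \cite{GWSV}. The argument for item i is short. It applies this classical idea within the class of affine estimators, and obtains the modulus by correcting the bias of a mismatched estimator.

Threshold structure has been established under monotonicity and ordering hypotheses \cite{KD07,K11}, often along lines that end at a vertex of the belief simplex. More recent results concern restart problems \cite{APZ} and a myopic choice between two sensors \cite{AD}. Blackwell dominance yields myopic bounds on the optimal strategy \cite{Rieder,K17}, but it does not limit how often that strategy switches. In the other direction, Ross \cite{Ross} showed that a decision region of a two--state problem can be disconnected. We know of no earlier threshold count for the Gaussian tracking problem with a general horizon. Our finiteness proof rests on the integration theorem of Cluckers and Miller \cite{CM}. Our explicit bound counts zeros of Gaussian convolutions in the complex plane, a method used for capacity--achieving inputs in \cite{DYPS} and for mixture estimation in \cite{PW}.

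Section~\ref{sec:PD} describes the model and Section~\ref{sec:OSS} recalls the DP recursion. Section~\ref{sec:MR} states the results, and Section~\ref{sec:C} lists what remains open. All proofs are in the Appendix.

\textbf{Notation}. Vectors and matrices are in boldface, $\be_i$ is the $i$th unit vector, and $\one$ is the all--ones vector. We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\osc g=\max g-\min g$. The symbol $Z$ always denotes a standard normal variable.

\section{Problem Definition}\label{sec:PD}

\subsection{System Model}

The state $\mathbf{x}_k\in\{\be_1,\dots,\be_n\}$, $n\geq2$, is a Markov chain with column--stochastic transition matrix $\bP$. Before each measurement, the controller selects $u$ from a set $\mathcal U$ of $\alpha$ controls and pays $c(u)\in[0,1]$. In state $\be_i$ it then receives a vector with density
\begin{equation}
f(\by|\be_i,u)=\mathcal N(\mathbf m_i^u,\bQ_i^u).
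\end{equation}
The covariances are positive definite. The dimension of $\by$ may depend on $u$ and is at most $d$. Beliefs lie in the probability simplex $\mathcal P$, which we identify with $[0,1]$ when $n=2$. Let $\mathcal P_\eta$ be the set of beliefs whose entries are all at least $\eta$.

\subsection{The Kalman--like Estimator and Its Cost}

For a predicted belief $\bp$ and a control $u$, put
\[
\bS=\diag(\bp)-\bp\bp^T,\qquad \bM_u=[\mathbf m_1^u,\dots,\mathbf m_n^u],\qquad \widetilde\bQ=\sum_i p_i\bQ_i^u .
\]
The estimate of \cite{ZLM} is
\begin{equation}\label{eq:est}
\hat{\mathbf x}=\bp+\bG(\by-\bM_u\bp),\qquad \bG=\bS\bM_u^T(\bM_u\bS\bM_u^T+\widetilde\bQ)^{-1}.
\end{equation}
By \cite[Lemma~1]{ZM14}, the current cost is
\begin{equation}\label{eq:cost}
\ell(\bp,u)=(1-\lambda)\mathcal E_u(\bp)+\lambda c(u),\qquad \mathcal E_u(\bp)=\tr\big((\bI-\bG\bM_u)\bS\big).
\end{equation}
We take $0\leq\lambda<1$ throughout, since estimation plays no role when $\lambda=1$.

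\section{Optimal Sensing Strategy}\label{sec:OSS}

Let $\mathbf r(\by,u)$ be the diagonal matrix of the likelihoods $f(\by|\be_i,u)$. The next predicted belief and the associated expectation operator are
\[
\mathbf\Phi(\bp,u,\by)=\frac{\bP\mathbf r(\by,u)\bp}{\one^T\mathbf r(\by,u)\bp},\qquad
(\T_ug)(\bp)=\int g\big(\mathbf\Phi(\bp,u,\by)\big)\,\one^T\mathbf r(\by,u)\bp\,d\by .
\]
For a horizon $L$, the recursion of \cite[Thm.~2]{ZM14} is $J_{L+1}=0$ and
\begin{equation}\label{eq:DP}
J_{k,u}=\ell(\cdot,u)+\T_uJ_{k+1},\qquad J_k=\min_{u\in\mathcal U}J_{k,u},\qquad k=L,\dots,1.
\end{equation}
Thus the belief is propagated by Bayes' rule, and each stage is charged the MSE of \eqref{eq:est}. All our results concern this recursion. A control is \emph{optimal} at time $k$ and belief $\bp$ if it attains the minimum in \eqref{eq:DP}. If all entries of $\bP$ are at least $\eta$, then $\mathbf\Phi$ takes its values in $\mathcal P_\eta$.

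\section{Main Results}\label{sec:MR}

\subsection{Structural Properties}

Let $\mathbf\Pi=\bI-\one\one^T/n$. We measure the largest SNR in the model by $S$ and define a modulus $\mu$:
\begin{equation}
S=\max_{u,i}\norm{\mathbf\Pi\bM_u^T(\bQ_i^u)^{-1}\bM_u\mathbf\Pi},\qquad \mu=\frac{1-\lambda}{(1+S/2)^2}.
\end{equation}

\begin{lem}\label{lem:cost}
For every control $u$, the function $\ell(\bp,u)+\mu\norm{\bp}^2$ is concave on $\mathcal P$.
\end{lem}

\begin{thm}\label{thm:concave}
For any number of states, any measurement dimension and every $k=1,\dots,L$, the function $J_k(\bp)+\mu\norm{\bp}^2$ is continuous and concave on $\mathcal P$. For every $n\geq2$ and $S>0$, there is a model in which $\mu$ cannot be replaced by a larger number.
\end{thm}

\begin{IEEEproof}
Both statements are proved in Appendix~\ref{ap:concave}.
\end{IEEEproof}

In particular, the property suggested in \cite[Rem.~2]{ZM14} holds.

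\subsection{Passive versus Active Sensing}

Write $u\leq_Bu^*$ if the measurement of $u$ can be simulated from that of $u^*$ by a randomization that does not depend on the state \cite{Blackwell}.

\begin{fct}[\cite{DeGroot,Rieder}]\label{fct:B}
If $u\leq_Bu^*$ and $g$ is continuous and concave on $\mathcal P$, then $\T_{u^*}g\leq\T_ug$.
\end{fct}

We apply Fact~\ref{fct:B} to $J_{k+1}+\mu\norm{\cdot}^2$ and to $-\norm{\cdot}^2$, and obtain the following.

\begin{cor}\label{cor:passive}
Let $\nu_u=\T_u\norm{\cdot}^2$. If $u\leq_Bu^*$, then $\nu_{u^*}\geq\nu_u$, and for $k<L$,
\[
J_{k,u}-J_{k,u^*}\geq\ell(\cdot,u)-\ell(\cdot,u^*)+\mu(\nu_{u^*}-\nu_u).
\]
In particular, if $u\leq_Bu^*$ and $\ell(\cdot,u)\geq\ell(\cdot,u^*)$ for every $u$, then $u^*$ is optimal at all times and beliefs.
\end{cor}

The last assertion is \cite[Cor.~1]{ZM14} without its restriction to two states and scalar measurements. The term with $\mu$ shows how much additional current cost a more informative control can absorb before the final stage.

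\subsection{Threshold Structure}

\begin{defn}
Fix a time $k$ and a continuous curve of beliefs parametrized by an interval. The \emph{number of thresholds} on the curve is the least number of points whose removal leaves subintervals on each of which one control is optimal throughout.
\end{defn}

Even strong concavity does not make this number finite. For small $\epsilon>0$, the functions $-p^2$ and $-p^2+\epsilon(p-\frac12)^5\sin\big(1/(p-\frac12)\big)$ are strongly concave on $[0,1]$ and cross infinitely often. The next result therefore uses the Gaussian form of the kernels.

\begin{thm}\label{thm:finite}
Fix any horizon and any time $k$.
\begin{enumerate}
\item[i.] Let $n=2$, with arbitrary means, covariances and measurement dimensions. There are finitely many thresholds on every compact subinterval of $(0,1)$. If $\lambda>0$ and the cheapest control is unique, there are finitely many on $[0,1]$.
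\item[ii.] Let $n$ be arbitrary. Suppose that each control has a state--independent covariance and affinely independent means. There are finitely many thresholds on every compact segment in the relative interior of $\mathcal P$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
The argument is given in Appendix~\ref{ap:finite}.
\end{IEEEproof}

When $\bP$ has positive entries, one compact interval in part i contains all values of $\mathbf\Phi$. To obtain a count that does not grow with $L$, we need more structure.

\begin{asmp}\label{as:main}
There are positive numbers $\eta,\delta,\gamma,s$ with the following properties.
\begin{enumerate}
\item[A1)] Every entry of $\bP$ is at least $\eta$.
\item[A2)] $\lambda|c(u)-c(u')|\geq\delta$ whenever $u\neq u'$.
\item[A3)] There is $\mathbf h\in[0,1]^n$ with one entry equal to $1$ and all others at most $1-\gamma$. For every $u$ there is a vector $\bw_u$ such that $\bw_u^T\mathbf m_j^u-h_j$ and $\bQ_j^u\bw_u$ do not depend on $j$, and $\bw_u^T\bQ_j^u\bw_u\leq1/s$.
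\end{enumerate}
\end{asmp}

Condition A3 says that each control observes the signal $\mathbf h^T\mathbf x$ in Gaussian noise of variance at most $1/s$. This noise is independent of the state and of the rest of the measurement. The rest may have a state--dependent covariance.

\begin{thm}\label{thm:upper}
Let Assumption~\ref{as:main} hold, and put $R=\gamma^{-1}\ln\big(4/(\delta\eta^3)\big)$. For $\mathbf q\in\mathcal P_\eta$, let $\bp(\theta)$ be the belief proportional to $(q_je^{\theta h_j})_{j=1}^n$. For every horizon and every time, the curve $\{\bp(\theta):\theta\geq-R\}$ has at most
\begin{equation}\label{eq:bound}
6\alpha(\alpha-1)\,R\Big(\frac Rs+d+2\Big)
\end{equation}
thresholds. This curve contains every $\bp(\theta)$, $\theta\in\mathbb R$, that lies in $\mathcal P_\eta$. If $n=2$, the bound holds on all of $[0,1]$.
\end{thm}

\begin{IEEEproof}
The argument is given in Appendix~\ref{ap:upper}.
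\end{IEEEproof}

\begin{rmk}
\emph{In the setting of Theorem~\ref{thm:finite}.ii, condition A3 holds with $\mathbf h=\be_i$ and $\gamma=1$, for any $i$. One may take for $s$ the smallest, over all controls, squared Mahalanobis distance from $\mathbf m_i^u$ to the affine hull of the other means. The curves are then straight lines ending at $\be_i$. Condition A3 also holds for scalar measurements of $n$ fixed signal levels with a unique largest level, when the control selects a state--independent noise variance.}
\end{rmk}

\subsection{Strategies with Many Thresholds}

We now specialize to a symmetric two--state chain with scalar measurements,
\begin{equation}\label{eq:simple}
\bP=\frac12\begin{bmatrix}1+\rho&1-\rho\\1-\rho&1+\rho\end{bmatrix},\qquad y=\pm\frac{\sigma_u}{2}+Z .
\end{equation}
Here $0<\rho<1$, $0<\sigma_u<\infty$, and the sign is determined by the state. This falls under Case~III of \cite{ZM14}, and
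\begin{equation}\label{eq:mse2}
\mathcal E_u(p)=\frac{2p(1-p)}{1+\sigma_u^2p(1-p)} .
\end{equation}
The difference of two current costs is monotone in $p(1-p)$. Hence the myopic strategy, which minimizes $\ell$, has at most $2(\alpha-1)$ thresholds. The optimal strategy can have far more.

\begin{thm}\label{thm:lower}
For every $\rho\in(0,1)$, there are models of the form \eqref{eq:simple} that satisfy Assumption~\ref{as:main} with $\gamma=1$ and have the following properties at time $k=1$.
\begin{enumerate}
\item[i.] For each $\alpha\geq3$, a model with $\alpha$ controls and horizon $2\alpha-2$ has at least $2^{\alpha-1}$ thresholds.
\item[ii.] For each even $L\geq12$, a model with three controls and horizon $L$ has at least $L$ thresholds. If $\rho^2=e^{-1/L}$, it can be chosen with $\eta,\delta,s\geq L^{-C}$, where $C$ is an absolute constant.
\end{enumerate}
These thresholds lie in the interval $[\frac{1-\rho}2,\frac{1+\rho}2]$ of predicted beliefs.
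\end{thm}

\begin{IEEEproof}
The constructions are given in Appendix~\ref{ap:lower}.
\end{IEEEproof}

For $\rho^2=e^{-1/L}$, the models in part ii have $R=O(\log L)$. Therefore the factor $1/s$ in \eqref{eq:bound} cannot be replaced by $s^{-\epsilon}$ with $\epsilon<1/C$, even if any fixed power of $R$ is allowed.

\section{Conclusions}\label{sec:C}

The cost--to--go function of the Zois--Mitra problem is strongly concave for any number of states and any measurement dimension. Under the hypotheses of Theorems~\ref{thm:finite} and~\ref{thm:upper}, the optimal strategy has finitely many thresholds on the intervals and curves described there. Their number can nevertheless be exponentially larger than for the myopic strategy.

Three questions remain open. We have not proved finiteness for $n\geq3$ and arbitrary Gaussian kernels. We have not determined the best exponent of $1/s$ in \eqref{eq:bound}. Finally, we do not know whether two controls can force arbitrarily many thresholds in the model \eqref{eq:simple}.

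\appendices

\section{Proofs of Lemma~\ref{lem:cost} and Theorem~\ref{thm:concave}}\label{ap:concave}

Fix $u$ and write $\bM=\bM_u$. Under the prior $\bp$, the cross--covariance of $\mathbf x$ and $\by$ is $\bS\bM^T$, and the covariance of $\by$ is $\bM\bS\bM^T+\widetilde\bQ$. Thus \eqref{eq:est} is the best affine estimator, and $\mathcal E_u(\bp)$ is its MSE. Comparison with the constant estimator $\bp$ gives
\begin{equation}\label{eq:range}
0\leq\mathcal E_u(\bp)\leq1-\norm{\bp}^2 .
\end{equation}

Now use the estimator designed for $\bp$ under another prior $\bp'$. Its MSE, denoted by $\mathcal R_{\bp}(\bp')$, is linear in $\bp'$, and $\mathcal R_{\bp}(\bp)=\mathcal E_u(\bp)$. Its mean error is
\[
\mathbf b=(\bI-\bG\bM)(\bp'-\bp).
\]
Adding $\mathbf b$ to the estimator keeps it affine and lowers its MSE by $\norm{\mathbf b}^2$. Hence
\begin{equation}\label{eq:bias}
\mathcal E_u(\bp')\leq\mathcal R_{\bp}(\bp')-\norm{\mathbf b}^2 .
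\end{equation}

Put $\mathbf H=\bM^T\widetilde\bQ^{-1}\bM$. The definition of $\bG$ gives $(\bI+\bS\mathbf H)\bG=\bS\bM^T\widetilde\bQ^{-1}$, so $(\bI+\bS\mathbf H)(\bI-\bG\bM)=\bI$. Since $\bS\one=\mathbf 0$, we have $\bS=\bS\mathbf\Pi$ and $\one^T\mathbf b=0$. It follows that
\[
\bp'-\bp=\mathbf b+\bS\,\mathbf\Pi\mathbf H\mathbf\Pi\,\mathbf b .
\]
For a unit vector $\bv$, the number $\bv^T\bS\bv$ is the variance of a variable whose range has length at most $\sqrt2$. Thus $\norm{\bS}\leq1/2$. Convexity of matrix inversion gives $\widetilde\bQ^{-1}\preceq\sum_ip_i(\bQ_i^u)^{-1}$, so $\norm{\mathbf\Pi\mathbf H\mathbf\Pi}\leq S$. Therefore $\norm{\bp'-\bp}\leq(1+S/2)\norm{\mathbf b}$. With $\mu_0=(1+S/2)^{-2}$, inequality \eqref{eq:bias} yields
\[
\mathcal E_u(\bp')+\mu_0\norm{\bp'}^2\leq\mathcal R_{\bp}(\bp')+2\mu_0\bp^T\bp'-\mu_0\norm{\bp}^2 .
\]
The right side is affine in $\bp'$, and equality holds for $\bp=\bp'$. The left side is thus a minimum of affine functions. This proves Lemma~\ref{lem:cost}.

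For a function $g$ on $\mathcal P$, let $\tilde g(\bv)=(\one^T\bv)\,g(\bv/\one^T\bv)$ be its homogeneous extension to nonzero nonnegative vectors. Then
\begin{equation}\label{eq:hom}
(\T_ug)(\bp)=\int\tilde g\big(\bP\mathbf r(\by,u)\bp\big)\,d\by .
\end{equation}
If $g$ is concave, so is $\tilde g$, and hence so is $\T_ug$. If $g$ is continuous, so is $\T_ug$, by dominated convergence. Suppose that $J_{k+1}$ is continuous and concave. Each $J_{k,u}+\mu\norm{\cdot}^2$ is then continuous and concave by Lemma~\ref{lem:cost}, and so is their minimum. Backward induction proves the first claim of Theorem~\ref{thm:concave}.

For sharpness, take one scalar control with unit variance and means $(a,-a,0,\dots,0)$, where $2a^2=S$. Let $\bP$ have identical columns, so that $J_k-(1-\lambda)\mathcal E_u$ is constant. On the edge from $\be_1$ to $\be_2$, formula \eqref{eq:mse2} holds with $\sigma_u^2=2S$. At the midpoint of this edge, the second derivative of $J_k$ in $p$ is $-4\mu$, and that of $\norm{\bp}^2$ is $4$. No larger modulus is therefore possible.

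\section{Proof of Theorem~\ref{thm:finite}}\label{ap:finite}

A function on a globally subanalytic set is \emph{constructible} if it is a finite sum of finite products of globally subanalytic functions and logarithms of positive globally subanalytic functions. Semialgebraic functions are globally subanalytic. So is the restriction to a compact box of a function analytic near that box. Constructibility is preserved by sums, by products, by precomposition with globally subanalytic maps, and by extension by zero. We use two published results.

\begin{fct}[{\cite[Thm.~1.3]{CM}}]\label{fct:CM}
If $F$ is constructible on $X\times\mathbb R$ and $F(x,\cdot)$ is integrable for every $x\in X$, then $x\mapsto\int F(x,t)\,dt$ is constructible on $X$.
\end{fct}

\begin{fct}[\cite{vdDM}]\label{fct:omin}
The structure $\mathbb R_{\mathrm{an},\exp}$ is o--minimal. In particular, the sets on which a constructible function of one variable is positive, zero or negative are finite unions of points and intervals.
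\end{fct}

Let $n=2$. Call a function on $(0,1)$ \emph{tame} if it is bounded and is constructible on every compact subinterval. The notion is unchanged if we pass to the coordinate $\theta=\ln(p/(1-p))\in\mathbb R$. By Fact~\ref{fct:omin}, the minimum of two tame functions is tame.

\begin{lem}\label{lem:tame}
If $g$ is tame, then the expected value of $g$ at the posterior after a Gaussian measurement is a tame function of the prior.
\end{lem}

\begin{IEEEproof}
An invertible linear change of $\by$ diagonalizes both covariances. The coordinates are then independent given the state, and Bayes' rule can be applied to one coordinate at a time. It thus suffices to treat a scalar measurement. Let $\Theta$ be its log--likelihood ratio. The function in question is
\[
p\,\E_1g(\theta+\Theta)+(1-p)\,\E_2g(\theta+\Theta),
\]
where $\E_i$ denotes expectation in state $\be_i$. We show that each expectation is tame. Boundedness is clear.

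If $\Theta$ is constant, there is nothing to prove. If $\Theta$ is affine and nonconstant in $y$, the expectation is a Gaussian convolution of a bounded function, so it is analytic. Otherwise, completing the square gives $\Theta=z_0\pm V^2$, with $V\sim\mathcal N(m,\varsigma^2)$ in the given state. The density of $V^2$ on $(0,\infty)$ is $z^{-1/2}F(z)$, where
\[
F(z)=\mathrm{const}\cdot e^{-z/(2\varsigma^2)}\cosh(m\sqrt z/\varsigma^2)
\]
is entire. After a translation and possibly a reflection, it remains to consider
\[
\int_\theta^\infty g(t)(t-\theta)^{-1/2}F(t-\theta)\,dt,\qquad\theta\in[-A,A],
\]
for an arbitrary $A>0$. Split the integral at $t=A+1$. On $\theta<t\leq A+1$, the integrand is constructible in $(\theta,t)$ and integrable in $t$, so Fact~\ref{fct:CM} applies. For $t>A+1$, the integrand is holomorphic in $\theta$ within distance $1/2$ of $[-A,A]$, and it decays exponentially in $t$, uniformly in such $\theta$. This second part is therefore analytic near $[-A,A]$.
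\end{IEEEproof}

The action of $\bP$ on $[0,1]$ is affine. It is either constant or maps compact subintervals of $(0,1)$ to such subintervals. Hence $J_{k+1}\circ\bP$ is tame whenever $J_{k+1}$ is, and Lemma~\ref{lem:tame} shows that $\T_uJ_{k+1}$ is tame. The current cost is rational with no pole in $[0,1]$. By induction, all $J_{k,u}$ and $J_k$ are tame. Fact~\ref{fct:omin}, applied to the pairwise differences of the $J_{k,u}$, gives finitely many thresholds on each compact subinterval.

At a vertex, $J_{k,u}(\be_i)=\lambda c(u)+J_{k+1}(\bP\be_i)$. If $\lambda>0$ and the cheapest control is unique, continuity makes that control optimal near both vertices. This proves part i.

In part ii, the vector of the $n-1$ log--likelihood ratios is a nondegenerate Gaussian vector in each state. In log--odds coordinates, $\T_uJ_{k+1}$ is thus a sum of Gaussian convolutions of a bounded function, with the analytic weights $p_i$. Every $J_{k,u}$ is therefore analytic in the interior of $\mathcal P$. On a compact interior segment, each pairwise difference either vanishes identically or has finitely many zeros.

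\section{Proof of Theorem~\ref{thm:upper}}\label{ap:upper}

Fix a time $k$ and two controls $a\neq b$. We count the zeros of $J_{k,a}-J_{k,b}$ on the curve. Note that $\eta\leq1/2$ and $\gamma,\delta\leq1$.

\emph{Step 1: the oscillation is bounded.} Let $\bp^*$ maximize $J_{k+1}$. Every point of $\mathcal P_\eta$ has the form $\eta\bp^*+(1-\eta)\bp'$ with $\bp'\in\mathcal P$. By Theorem~\ref{thm:concave},
\[
J_{k+1}\geq\max J_{k+1}-(1-\eta)\osc J_{k+1}\quad\text{on }\mathcal P_\eta .
\]
Since $0\leq\ell\leq1$, we get $\osc J_k\leq1+(1-\eta)\osc J_{k+1}$. Hence $\osc J_k\leq1/\eta$ for all $k$.

\emph{Step 2: there are no ties near a vertex.} Let $\bp=(1-\epsilon)\be_i+\epsilon\bp'$, with $\bp'\in\mathcal P$ and $0\leq\epsilon\leq\delta\eta^2/4$. Write $J=J_{k+1}$. For every $u$, concavity gives
\[
\sum_jp_jJ(\bP\be_j)\leq(\T_uJ)(\bp)\leq J(\bP\bp).
\]
The left side is at least $J(\bP\be_i)-\epsilon/\eta$. The point $\bp''=\bP\be_i-\eta(\bP\bp'-\bP\be_i)$ lies in $\mathcal P$, so concavity also gives
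\[
J(\bP\bp)-J(\bP\be_i)\leq\frac\epsilon\eta\big(J(\bP\be_i)-J(\bp'')\big)\leq\frac{\epsilon}{\eta^2}.
\]
By \eqref{eq:range}, $0\leq\mathcal E_u(\bp)\leq2\epsilon$. Consequently
\begin{equation}\label{eq:vertex}
|J_{k,a}(\bp)-J_{k,b}(\bp)|\geq\delta-\epsilon(2+\eta^{-1}+\eta^{-2})\geq\delta/2 .
\end{equation}

Let $i$ be the index with $h_i=1$. For $\theta\geq R$ we have $1-p_i(\theta)\leq e^{-\gamma R}/\eta=\delta\eta^2/4$, so \eqref{eq:vertex} applies. For $\theta\leq-R$ we have $p_i(\theta)\leq\delta\eta^2/4<\eta$. These beliefs lie outside $\mathcal P_\eta$, and if $n=2$ they satisfy \eqref{eq:vertex} at the other vertex. It remains to count the zeros in $[-R,R]$.

\emph{Step 3: the future cost extends to an entire function.} Put $\bv(\theta)=(q_je^{\theta h_j})_j$ and $g=J-\min J$, and define
\[
\Gamma_u(\theta)=\one^T\bv(\theta)\,(\T_ug)(\bp(\theta))=\int\tilde g\big(\bP\mathbf r(\by,u)\bv(\theta)\big)d\by .
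\]
Let $s_u=1/(\bw_u^T\bQ_j^u\bw_u)\geq s$, and let $\beta_u=\bw_u^T\mathbf m_j^u-h_j$. Set $\omega=s_u(\bw_u^T\by-\beta_u)$. Let $\by'$ be the orthogonal projection of $\by$ onto the orthogonal complement of $\bQ_j^u\bw_u$. By A3, the map $\by\mapsto(\omega,\by')$ does not depend on $j$. It is invertible, and its two components are uncorrelated, hence independent, in every state.

Let $\phi$ be the $\mathcal N(0,s_u)$ density. In state $\be_j$, the variable $\omega$ has density $\phi(\omega)e^{\omega h_j-s_uh_j^2/2}$. Write $f_j$ for the density of $\by'$ in that state; for a scalar measurement, $f_j$ and the integral over $\by'$ are omitted. Homogeneity gives
\[
\Gamma_u(\theta)=\int\phi(t-\theta)\Psi(t)\,dt,\qquad
\Psi(t)=\int\tilde g\Big(\bP\big(q_je^{th_j-s_uh_j^2/2}f_j(\by')\big)_j\Big)d\by' .
\]
Here $0\leq\Psi(t)\leq(1+e^t)/\eta$. Thus $\Gamma_u$ is entire, and
\begin{equation}\label{eq:growth}
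|\Gamma_u(\theta)|\leq e^{(\mathrm{Im}\,\theta)^2/(2s)}\,\Gamma_u(\mathrm{Re}\,\theta)\leq\eta^{-1}e^{(\mathrm{Im}\,\theta)^2/(2s)}\,\one^T\bv(\mathrm{Re}\,\theta).
\end{equation}

\emph{Step 4: the current cost is a ratio of polynomials with nonnegative coefficients.} Let $\mathbf z=(1,\by^T)^T$ and $\mathbf z_l=(\be_l^T\mathbf x,\mathbf z^T)^T$. With $\E_j$ the expectation in state $\be_j$ under control $u$, define
\[
D_u(\bv)=\det\sum_jv_j\E_j\mathbf z\mathbf z^T,\qquad
N_u(\bv)=\sum_{l=1}^n\det\sum_jv_j\E_j\mathbf z_l\mathbf z_l^T .
\]
The Schur complement formula for least squares gives $N_u(\bv)/D_u(\bv)=\tilde{\mathcal E}_u(\bv)$ for positive $\bv$. In particular, $N_u(\bv)\leq D_u(\bv)\one^T\bv$ for such $\bv$. The polynomials $D_u$ and $N_u$ have degrees at most $d+1$ and $d+2$. Their coefficients are nonnegative, as one sees by writing each moment matrix as a sum of positive semidefinite matrices of rank one and applying the Cauchy--Binet formula.

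\emph{Step 5: counting zeros.} Evaluate $D_u$ and $N_u$ at $\bv=\bv(\theta)$, and define the entire functions
\[
F_u=(1-\lambda)N_u+\big(\lambda c(u)\one^T\bv+\Gamma_u\big)D_u,\qquad F=F_aD_b-F_bD_a .
\]
For real $\theta$, we have $F=D_aD_b\,\one^T\bv\,(J_{k,a}-J_{k,b})(\bp(\theta))$. Let $F_0>0$ be the value of $D_aD_b\one^T\bv$ at $\theta=R$. By \eqref{eq:vertex}, $|F(R)|\geq\delta F_0/2$.

On the disc $|\theta-R|\leq4R$, we have $|v_j(\theta)|\leq e^{4R}v_j(R)$. Step~4 and \eqref{eq:growth} then give
\[
|F(\theta)|\leq2F_0\,e^{4R(2d+3)}\big(1+\eta^{-1}e^{8R^2/s}\big).
\]
Since $8/(\eta\delta)\leq e^R$, the ratio $|F(\theta)/F(R)|$ is at most $\exp\big(8R^2/s+(8d+13)R\big)$ on this disc. By Jensen's formula, the number of zeros of $F$ in $|\theta-R|\leq2R$ is at most
\[
\frac{8R^2/s+(8d+13)R}{\ln2}\leq12R\Big(\frac Rs+d+2\Big).
\]
Remove the real zeros in $[-R,R]$ for all $\alpha(\alpha-1)/2$ pairs of controls. The order of the $J_{k,u}$ is constant on each remaining interval, which proves \eqref{eq:bound}.

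\section{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}

We first solve a model whose cost--to--go function has corners. We then add weak measurements that are worth their price only near a corner. Thresholds are counted as follows. If a control is the only optimal one at one belief and is not optimal at another, then by continuity a threshold lies strictly between the two.

\subsection{Normalization and Stability}

Use the coordinate $x=2p-1$. A control is a pair $(\sigma,\pi)$ of an amplitude and a price. It changes $x$ to the posterior
\[
X=\tanh(\artanh x+\sigma y/2),\qquad \E X=x ,
\]
and its MSE $\mathcal E_\sigma(x)$ is given by \eqref{eq:mse2}. With $m$ stages left, define
\begin{equation}\label{eq:W}
W_m(x)=\min_{(\sigma,\pi)}\big[\mathcal E_\sigma(x)+\pi+\E W_{m-1}(\rho X)\big],\qquad W_0=0 .
\end{equation}
We call the bracket the \emph{total cost} of the control. Let $\bar\pi>0$ be the largest price. Choosing $c=\pi/\bar\pi$ and $\lambda=\bar\pi/(1+\bar\pi)$ gives $J_{L-m+1}=(1-\lambda)W_m$.

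For the moment we allow two limiting amplitudes. The \emph{idle} control has $\sigma=0$, MSE $(1-x^2)/2$ and $X=x$. The \emph{revealing} control has $\sigma=\infty$, MSE zero and $X=\pm1$. Each model below has a control of price zero. Thus, for $m\leq L$, the function $W_m$ is even and concave with values in $[0,L]$. It follows that $x\mapsto W_m(\rho x)$ is Lipschitz on $[-1,1]$ with constant $\Lambda_0=L/(1-\rho)$.

\begin{lem}\label{lem:stable}
Replacing an amplitude $\sigma\leq1$ by $0$ changes every total cost by at most $2L\Lambda_0\sigma$. Replacing an amplitude $\sigma$ by $\infty$ changes every total cost by at most $6L\Lambda_0/\sigma^2$.
\end{lem}

\begin{IEEEproof}
For $\sigma\leq1$, the bound $|X-x|\leq\sigma|y|/2$ and \eqref{eq:mse2} give
\begin{equation}\label{eq:small}
\E(X-x)^2\leq\sigma^2,\qquad 0\leq\mathcal E_0-\mathcal E_\sigma\leq\sigma^2 .
\end{equation}
For any $\sigma>0$, the posterior mean has MSE $\E(1-X^2)/2\leq\mathcal E_\sigma\leq2/\sigma^2$. Hence $\E(1-|X|)\leq4/\sigma^2$. One step of \eqref{eq:W} therefore changes by at most $2\Lambda_0\sigma$ in the first case and $6\Lambda_0/\sigma^2$ in the second. The recursion is nonexpansive in the supremum norm, so these errors add over at most $L$ stages.
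\end{IEEEproof}

\subsection{The Base Model}

Let $L$ be even, and put $r=\rho^2$, $N_0=L+2$ and $w=r^{N_0/2}$. The base model has the idle control at price $0$ and the revealing control at price
\[
\pi_*=\frac{(1-w)^2}{2(1-r)} .
\]
Denote its cost--to--go functions by $W_m^0$. In this model $|x|$ evolves deterministically, so it suffices to optimize over schedules.

Number the stages $0,\dots,L-1$, start from $x=\rho^t$, and put $N=t+L$. A schedule that reveals at stages $j_1<\dots<j_\nu$ divides $N$ into the lengths
\[
a_0=t+j_1,\qquad a_i=j_{i+1}-j_i\quad(0<i<\nu),\qquad a_\nu=L-j_\nu .
\]
If $\nu=0$, set $a_0=N$. Summing geometric series, we find that the schedule costs
\begin{equation}\label{eq:schedule}
\nu\pi_*+\frac L2-\frac{r^t-1+\sum_{i=0}^\nu(1-r^{a_i})}{2(1-r)}
=\mathrm{const}-\frac{\sum_{i=0}^\nu\varphi(a_i)}{2(1-r)} .
\end{equation}
The constant does not depend on the schedule, and
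\[
\varphi(a)=1-r^a-(1-w)^2-2w(1-w)a/N_0 .
\]
The function $\varphi$ is strictly concave and vanishes at $N_0/2$ and $N_0$. It is positive exactly between these two points. Moreover,
\begin{equation}\label{eq:jensen}
\sum_{i=0}^\nu\varphi(a_i)\leq(\nu+1)\,\varphi\Big(\frac N{\nu+1}\Big),
\end{equation}
with equality only if all lengths are equal.

\subsection{A Doubling Lemma}

Let $b_1>\dots>b_K>0$, and let $(\sigma_l,\tau_l)$, $1\leq l\leq K$, be pairs of positive numbers. Define $V_0(\zeta)=|\zeta|$ and, for $1\leq i\leq K$,
\begin{equation}\label{eq:V}
A_i(\zeta)=\max_l\big[\E V_{i-1}(\zeta+b_i\sigma_lZ)-\tau_l\big]-V_{i-1}(\zeta),\qquad V_i=V_{i-1}+\max\{A_i,0\}.
\end{equation}
Each $V_i$ is a maximum of $1$--Lipschitz functions, so it is $1$--Lipschitz.

\begin{lem}\label{lem:double}
The pairs can be chosen so that $A_K$ takes strictly alternating signs at $2^K+1$ increasing points, the first and last signs being negative.
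\end{lem}

\begin{IEEEproof}
Choose $\sigma_1=1$ and $b_2\E|Z|<\tau_1<b_1\E|Z|$, where $b_2=0$ if $K=1$. The even function $\E|\zeta+b_1Z|-|\zeta|$ decreases from $b_1\E|Z|$ to $0$ on $(0,\infty)$, with negative derivative. It therefore equals $\tau_1$ at exactly two points $\pm\zeta_0$. This settles the case $K=1$. It also shows that $U(\zeta)=\max\{|\zeta|,\E|\zeta+b_1Z|-\tau_1\}$ has two corners of equal size:
\[
U(\pm\zeta_0+z)=U(\zeta_0)\pm\chi_0z+\chi|z|+o(z),\qquad\chi>0 .
\]

Let $K\geq2$. By induction, choose pairs $(\sigma_l',\tau_l')$, $2\leq l\leq K$, for the sequence $b_2>\dots>b_K$. Call the resulting functions $\widehat V_i$ and $\widehat A_i$. Set $(\sigma_l,\tau_l)=(\epsilon\sigma_l',\epsilon\chi\tau_l')$ for $l\geq2$.

At step $1$ of \eqref{eq:V}, a pair with $l\geq2$ satisfies $\E|\zeta+b_1\sigma_lZ|-|\zeta|=o(\epsilon)$, uniformly on $|\zeta|\geq\zeta_0/2$. Thus $V_1=U$ there for small $\epsilon$. At any step $i\geq2$, the Lipschitz bound shows that the contribution of pair $1$ to $A_i$ is at most $b_2\E|Z|-\tau_1$. This is a negative constant, so pair $1$ drops out of the limits below. Induction on $i$ and dominated convergence now give, for each $z$ and as $\epsilon\to0$,
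\[
\frac{V_i(\pm\zeta_0+\epsilon z)-U(\zeta_0)}\epsilon\to\pm\chi_0z+\chi\widehat V_{i-1}(z),\qquad
\frac{A_K(\pm\zeta_0+\epsilon z)}\epsilon\to\chi\widehat A_{K-1}(z).
\]
For small $\epsilon$, the sign pattern of $\widehat A_{K-1}$ therefore appears near both $-\zeta_0$ and $\zeta_0$. Discarding one of the two adjacent negative points leaves $2^K+1$ points.
\end{IEEEproof}

\subsection{Proof of Part i}

Put $K=\alpha-2$, $L=2K+2$ and $x_j=\rho^{2+j}$. Start the base model at $x_0$, so that $N=N_0$. By \eqref{eq:schedule} and \eqref{eq:jensen}, exactly two schedules are optimal: never revealing, and revealing once at stage $K$. Along both schedules, idling is the only optimal control at every stage other than $K$.

Add $K$ weak controls $(\epsilon\sigma_l,\epsilon\kappa_l)$ with $\sigma_l,\kappa_l>0$, and denote the new functions by $W^\epsilon_m$. Give the idle control the index $l=0$, with $\sigma_0=\kappa_0=0$. For $|\bar x|\leq\rho$, say that $W_m^\epsilon$ has \emph{profile} $H$ at $\bar x$ if, for every $\xi$,
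\[
W^\epsilon_m(\bar x+\epsilon\xi)=W_m^0(\bar x)+\epsilon H(\xi)+o(\epsilon)\qquad(\epsilon\to0).
\]
Starting from $\bar x+\epsilon\xi$, control $l$ gives $(X-\bar x)/\epsilon\to\xi+\frac12(1-\bar x^2)\sigma_lZ$. Suppose that $W_{m-1}^\epsilon$ has profile $H$ at $\rho\bar x$. We use the uniform Lipschitz bound, dominated convergence and \eqref{eq:small}. They show that the total cost of control $l$ at $\bar x+\epsilon\xi$ equals the base total cost of idling at $\bar x$, plus
\begin{equation}\label{eq:profile}
\epsilon\Big[-\bar x\xi+\kappa_l+\E H\big(\rho\xi+\tfrac\rho2(1-\bar x^2)\sigma_lZ\big)\Big]+o(\epsilon).
\end{equation}
Wherever revealing is strictly suboptimal in the base model, it remains so nearby for small $\epsilon$, by Lemma~\ref{lem:stable}. At such a point, the new profile is the minimum of the bracket in \eqref{eq:profile} over $0\leq l\leq K$.

We work backward along the two optimal schedules, starting from the profile $0$. If $H$ is linear, the minimum is attained at $l=0$. Hence all profiles after stage $K$ are linear, vanish at zero and have nonpositive slope. At stage $K$, revealing ties with idling in the base model, and its total cost changes only by $o(\epsilon)$. The profile at $x_K$ is therefore
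\[
\min\{0,-2\beta\xi\}=-\beta\xi-\beta|\xi|,
\]
where $\beta>0$ does not depend on the weak controls.

Put $b_i=\frac12\rho^i(1-x_{K-i}^2)$ for $1\leq i\leq K$. This sequence is strictly decreasing. Choose $(\sigma_l,\tau_l)$ by Lemma~\ref{lem:double}, and set $\kappa_l=\beta\tau_l$. Comparison of \eqref{eq:profile} with \eqref{eq:V} shows that the profile at stage $K-i$ and belief $x_{K-i}$ is a linear function minus $\beta V_i(\rho^i\xi)$. At stage $0$ and belief $x_0+\epsilon\xi$, the total cost of idling minus that of the best weak control is thus
\[
\epsilon\beta A_K(\rho^K\xi)+o(\epsilon).
\]
For small $\epsilon$, there are therefore $2^K+1$ points near $x_0$ at which idling is alternately the only optimal control and not optimal. By symmetry, the same holds near $-x_0$. This gives $2^{K+1}=2^{\alpha-1}$ thresholds in $(-\rho,\rho)$.

Only finitely many strict inequalities were used. By Lemma~\ref{lem:stable}, they persist when the amplitudes $0$ and $\infty$ are replaced by suitable positive finite numbers. They also persist under a small change that makes the prices distinct. The resulting model satisfies Assumption~\ref{as:main} with $\mathbf h=\be_1$ and $s=\min_u\sigma_u^2$.

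\subsection{Proof of Part ii}

\emph{Step 1: corners of the base model.} Let $L\geq12$ be even. For each odd $N$ with $N_0<N\leq3N_0/2$, start the base model at $\bar x=\rho^{N-L}$. Note that $N\leq2L$. Put $m_0=(\ln r)^2r^{2L}$, so that $\varphi''\leq-m_0$ on $[0,2L]$.

By \eqref{eq:jensen}, every schedule with $\nu\neq1$ has $\sum_i\varphi(a_i)\leq0$. For $\nu=1$, the best lengths are $(N\pm1)/2$, in either order. They give $\sum_i\varphi(a_i)\geq m_0/2$, and every other choice loses at least $2m_0$. The two optimal schedules thus reveal once, at stage $j$ or at stage $j+1$, where
\[
j=L-(N+1)/2\geq L/4-2\geq1 .
\]
Every other schedule costs at least $m_0/4$ more. In particular, idling beats revealing at stage $0$ by at least this amount.

As functions of the initial belief $x$, the costs of the two optimal schedules differ by $r^jx^2/2$ plus a constant. Put $g^0(x)=W^0_{L-1}(\rho x)$. Near $\bar x$, the minimum of the two costs equals $W_L^0(x)=(1-x^2)/2+g^0(x)$. Hence the slope of $g^0$ drops by $r^j\bar x$ at $\bar x$. We call the points $\pm\bar x$ \emph{corners}. There are $2\lceil N_0/4\rceil\geq L/2+1$ of them.

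Choose an integer $\Lambda\geq\max\{6L\Lambda_0,\pi_*\}$ such that $1/\Lambda$ is a lower bound for $\pi_*$, for $m_0/4$, for these slope drops, and for the distances between corners. Suppose that $r=e^{-1/L}$. Then $\Lambda_0=O(L^2)$, $\pi_*=\Theta(L)$ and $m_0=e^{-2}L^{-2}$. The slope drops are bounded below by a constant, and the distances by a constant times $1/L$. In this case we may take $\Lambda=O(L^3)$.

\emph{Step 2: the third control.} Add a weak control $(\epsilon,\kappa\epsilon)$ with
\[
\epsilon=\Lambda^{-20},\qquad\kappa=1/(128\Lambda^5).
\]
Let $g(x)=W_{L-1}(\rho x)$ in the enlarged model. It is concave and $\Lambda$--Lipschitz, and $|g-g^0|\leq\Lambda\epsilon$ by Lemma~\ref{lem:stable}. Put $B(x)=g(x)-\E g(X)$, where $X$ is the posterior under the weak control. By \eqref{eq:small}, at stage $0$ the total cost of idling minus that of the weak control lies between
\begin{equation}\label{eq:adv}
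B(x)-\kappa\epsilon\quad\text{and}\quad B(x)-\kappa\epsilon+\epsilon^2 .
\end{equation}
Take a supergradient $g'(x)$ and put $\psi(z)=g(x)+g'(x)z-g(x+z)$. This function is nonnegative and convex, $\psi(0)=0$, and $B(x)=\E\psi(X-x)$.

\emph{Step 3: the weak control is optimal near each corner.} Let $h=\epsilon/\Lambda$ and $|x|\leq\rho$. Each of the events $\pm y\geq1/2$ has probability at least $P(Z\geq5/8)>1/4$. On these events, $\pm(X-x)\geq(1-r)\epsilon/8\geq h$. Therefore
\[
B(x)\geq\tfrac14\Delta_hg(x),\qquad\text{where }\Delta_hg(x)=2g(x)-g(x+h)-g(x-h).
\]
Let $M=8\Lambda^3$, and let $\bar x$ be a corner. All points within $Mh=8\Lambda^2\epsilon$ of $\bar x$ lie in $(-\rho,\rho)$, and
\[
\sum_{|i|<M}(M-|i|)\,\Delta_hg(\bar x+ih)=\Delta_{Mh}g(\bar x)\geq\frac{Mh}\Lambda-4\Lambda\epsilon=4\Lambda\epsilon .
\]
The weights sum to $M^2$. Hence $B(x)\geq\Lambda\epsilon/M^2=2\kappa\epsilon$ at one of the points $x=\bar x+ih$. At that point, idling still beats revealing, by at least $1/\Lambda-8\Lambda^3\epsilon-2\Lambda\epsilon>0$. By \eqref{eq:adv}, the weak control beats both by at least $\kappa\epsilon$.

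\emph{Step 4: it is not optimal somewhere between adjacent corners.} Divide the middle half of the interval between two adjacent corners into $\Lambda^{10}$ equal pieces. The slope of $g$ drops by at most $2\Lambda$ in total, so it drops by at most $2\Lambda^{-9}$ inside one of the pieces. That piece has half--length at least $1/(4\Lambda^{11})$. At its midpoint $x$,
\[
\psi(z)\leq2\Lambda^{-9}|z|+8\Lambda^{12}z^2 .
\]
By \eqref{eq:small}, $B(x)+\epsilon^2\leq11\Lambda^{-8}\epsilon\leq\kappa\epsilon/2$. By \eqref{eq:adv}, idling beats the weak control at $x$ by at least $\kappa\epsilon/2$.

\emph{Step 5: finite amplitudes.} Replace the amplitudes $0$ and $\infty$ by $\epsilon^2$ and $1/\epsilon$. By Lemma~\ref{lem:stable}, differences of total costs change by at most $4\Lambda\epsilon^2<\kappa\epsilon/2$. The comparisons with the weak control in Steps 3 and 4 therefore persist. Each of the at least $L/2$ pairs of adjacent corners contributes two thresholds, which gives at least $L$ thresholds in $(-\rho,\rho)$.

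The final model satisfies Assumption~\ref{as:main} with
\[
\gamma=1,\qquad\eta=\frac{1-\rho}2,\qquad\delta=\frac{\kappa\epsilon}{1+\pi_*},\qquad s=\epsilon^4 .
\]
If $r=e^{-1/L}$, then $\Lambda=O(L^3)$, so $\eta,\delta,s\geq L^{-C}$ for an absolute constant $C$.

\end{document}
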